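# On dependency models for black-box constraints and the cost of total sensitivity indices

Claude

*Autonomous unpublished manuscript*

**Abstract:** Total sensitivity indices of dependent inputs are defined through a dependency model, which is unknown when the dependence comes from a constraint that can only be tested point by point. We study how the choice of dependency model governs the worst-case number of runs needed to estimate a total-effect covariance to accuracy $\varepsilon$. The model is bounded, with scalar, multivariate or functional output. Its $d\ge3$ inputs are independent before they are restricted to a feasible set of probability at least $p$, where $p\le1/4$, and $\varepsilon$ is below an absolute constant. For every choice of invertible dependency models, no finite number of runs is sufficient. For the inverse Rosenblatt transform, $2^d$ runs are needed even with a linear model and Lipschitz boundaries. Replacing conditional quantiles with Poisson races brings the cost down to $d^2/(p\varepsilon^2)$ up to logarithmic factors. Up to such factors, this is optimal among all constructions that draw the inputs in a fixed order from their conditional laws. Without any structural requirement, the optimal cost is of order $1/(p\varepsilon^2)$.

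**Keywords and phrases:** Constrained inputs, Correlated sampling, Dependent generalized sensitivity indices, Minimax cost, Rosenblatt transform.

## 1. Introduction

Sensitivity analysis is often restricted to the inputs that satisfy a constraint $\varphi(X)\in D$, where $\varphi$ is computed by an expensive simulator. The constraint makes the inputs dependent. First-order indices keep their meaning, but the usual total indices can then be smaller than the first-order ones ([9]).

Mara, Tarantola and Annoni ([16]) and Lamboni and Kucherenko ([11]) restore the ordering by writing the remaining inputs as a function of the inputs of interest and an independent innovation. Lamboni ([10]) uses such *dependency models* to define dependent generalized sensitivity indices (dGSIs) for every subset of inputs, with constrained models as a main motivation. For a general constraint, he proposes to fit a copula or conditional quantiles. His estimation theory then treats the dependency function as known. This leaves open whether the total indices of a constrained model can be estimated from its runs with a guarantee, and at what cost.

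The answer depends on which dependency model is used. Call a *rule* any assignment of a dependency model to each feasible set and each subset of inputs. Under the assumptions in the abstract, we obtain the following worst-case costs.

| Class of rules | Runs needed by the best rule in the class | Result |
|---|---|---|
| Invertible | $+\infty$ | Theorem 1 |
| Sequential (inputs drawn in turn from their conditional laws) | $d^2/(p\varepsilon^2)$, up to logarithmic factors | Theorems 5, 6 |
| Leaving unconstrained inputs unchanged | between $c\sqrt d$ and $C(d+1/p)/\varepsilon^2$ | Theorem 4 |
| All rules | of order $1/(p\varepsilon^2)$ | Theorem 3 |

The first two rows are the main results. Each lower bound covers every rule in its class and every adaptive design. The upper bounds require no regularity of the model or of the constraint.

Earlier estimators for constrained or intractable input laws ([9, 7]) concern quantities built from conditional expectations, which do not depend on a dependency model. Gao and Zhao ([6]) interpret total indices as counterfactual quantities. The closest algorithmic work is that of Etesami, Mahloujifar and Mahmoody ([5]) and Beigi et al. ([2]). They move a sample of a product law into a set given by a membership test, in polynomial time and with a small transport cost. A total index requires something different, namely the joint law of two points driven by the same innovation.

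Our samplers are known. Rejection with shared proposals is correlated sampling ([4, 8]). The Poisson race is studied in [15, 14, 1], and its discrete version defines counterfactuals in [17]. We also use randomized truncation ([19]), moment matching ([13, 20]) and a reduction from communication complexity ([3]). To our knowledge, the impossibility results and the matching bounds for sequential rules are new.

Section 2 defines rules and their cost. Sections 3, 4 and 5 deal with invertible, exactly simulable and sequential dependency models, respectively. Section 6 gives an analytical test case, and Section 7 concludes.

### General notation

For $u\subseteq\{1,\ldots,d\}$, we write $x=(x_u,x_{\sim u})$. The volume of a set $A$ is $|A|$. We put $\sigma(t)=1$ if $t>1/2$ and $\sigma(t)=-1$ otherwise, and $\sigma_k=\sigma(x_k)$.

Outputs belong to a separable Hilbert space $\mathcal H$, such as $\mathbb R^n$ or $L^2(\Theta;\mathbb R^n)$, and $y^{\otimes2}$ stands for $yy^T$. For a trace-class operator $S$, the norm
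$$\|S\|_\circ:=\left(\|S\|_F^2+(\operatorname{Tr}S)^2\right)^{1/2}$$
comes from an inner product and controls both the Frobenius norm and the trace. The letters $c,C$ denote positive absolute constants, and $\varepsilon_0$ is a sufficiently small absolute constant.

## 2. Dependency models under constraints

### 2.1. Indices

Before the constraint is imposed, the inputs are independent with known margins. After composition with the quantile functions, they are uniform on $[0,1]^d$. We assume that

(A1): the feasible set $A\subseteq[0,1]^d$ is Borel with $|A|\ge p$, and the model $f:[0,1]^d\to\mathcal H$ is Borel with $\|f\|\le1$.

The constrained vector $X$ is uniform on $A$. Let $h_v(x_v)$ be the volume of the section of $A$ at $x_v$. Since $X_v$ has density $h_v/|A|$,
$$\mathbb E\left[1/h_v(X_v)\right]\le1/p.\tag{1}$$

**Definition 1** Let $u$ be a nonempty proper subset of $\{1,\ldots,d\}$. A *dependency model* for $(A,u)$ is a Borel map $r$ and an innovation $Z$, independent of $X_u$ and valued in a standard Borel space, such that $(X_u,r(X_u,Z))$ is uniform on $A$.

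With $X_u'$ a copy of $X_u$ independent of $(X_u,Z)$, consider the pair
$$X=(X_u,r(X_u,Z)),\qquad X'=(X_u',r(X_u',Z)).\tag{2}$$
The total-effect covariance of [10] is
$$\Sigma_u^{tot}=\mathbb E[\Psi],\qquad \Psi:=\tfrac12\left(f(X)-f(X')\right)^{\otimes2},\qquad\|\Psi\|_\circ^2\le8.\tag{3}$$
Let $\Sigma$ and $\Sigma_u$ be the covariances of $f(X)$ and $\mathbb E[f(X)\mid X_u]$. The Hoeffding decomposition in $(X_u,Z)$ gives $\Sigma_u\preceq\Sigma_u^{tot}\preceq\Sigma$ for every dependency model. The total dGSIs of the first and second types are $\operatorname{Tr}\Sigma_u^{tot}/\operatorname{Tr}\Sigma$ and $\|\Sigma_u^{tot}\|_F/\|\Sigma\|_F$.

### 2.2. Rules and their cost

A *sampler* is a random element $Z$ and a jointly measurable map $R$ such that $R(\nu,Z)$ has law $\nu$ for every absolutely continuous law $\nu$ on $[0,1]$.

**Definition 2** A *rule* assigns a dependency model to every $(A,u)$ with $|A|>0$.

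(i) It is *invertible* if, for each $(A,u)$, there is a Borel map $\zeta$ with $\zeta(X)=Z$ a.s.

(ii) It has the *exclusion property* if $X_k=X_k'$ a.s. whenever $k\notin u$ and $\mathbb I_A$ does not depend on $x_k$.

(iii) It is *sequential* if it generates the inputs outside $u$ in increasing order by $X_k=R_k(\nu_k,Z_k)$. Here $\nu_k$ is the conditional law of $X_k$ given $X_u$ and the inputs already generated. The samplers $(R_k,Z_k)$ do not depend on $A$, and the $Z_k$ are independent.

Any other fixed order reduces to (iii) by relabelling. Sequential rules have the exclusion property. By induction on $k$, they also leave unchanged any block outside $u$ that is independent of all the other inputs.

The *quantile rule* is the sequential rule with $R_k(\nu,z)=F_\nu^{-1}(z)$ and uniform $Z_k$. It is the inverse Rosenblatt transform used in [10], and it is invertible.

A *run* at $x$ returns $\mathbb I_A(x)$ and $f(x)$. A procedure may be randomized and may choose its runs adaptively. It knows the rule and $d,p,\varepsilon,u$.

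**Definition 3** The *cost* $N(d,p,\varepsilon)$ of a rule is the least $N$ with the following property. For every $u$, some procedure making at most $N$ runs satisfies
$$\mathbb P\left(\|\widehat\Sigma_u^{tot}-\Sigma_u^{tot}\|_\circ\le\varepsilon\right)\ge3/4$$
for all $(A,f)$ obeying (A1).

Throughout, $0<\varepsilon\le1$. All our lower bounds use real-valued models and $u=\{1\}$.

### 2.3. Two tools for lower bounds

**Lemma 1** Let $A_i=A_0\setminus B_i$, where $B_1,\ldots,B_M$ are pairwise disjoint, and fix a real-valued model. Suppose that, for each $i$, the values of $\Sigma_1^{tot}$ under $A_0$ and $A_i$ differ by more than $2\varepsilon$. Then accuracy $\varepsilon$ with probability $3/4$ on $A_0,\ldots,A_M$ requires at least $M/2$ runs.

**Lemma 2** Fix $N\ge1$, $\delta>0$ and a model. To every $q:\{-1,1\}^{d-1}\to[0,1]$ one can attach a random set $A_q$, taking finitely many values, with the following properties.

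(i) The section of $A_q$ at each $(x_1,\ldots,x_{d-1})$ has length exactly $q(\sigma_1,\ldots,\sigma_{d-1})$.

(ii) Any procedure making $N$ runs on $A_q$ can be simulated, within total variation $\delta$, by at most $N$ tosses of fresh coins. Each coin has bias $q(s)$ at an adaptively chosen $s$, and the simulation has no other access to $q$.

**Proof.** See Appendix A.

## 3. Invertible dependency models

Invertibility is assumption (A4) of [10]. It holds for Rosenblatt transforms in any order and for conditional Brenier maps from an absolutely continuous reference law.

**Theorem 1** Consider any invertible rule and let $d\ge2$. For every $M\ge2$, there are a model $f$ with values in $\{-1,1\}$ and pairwise disjoint sets $B_1,\ldots,B_M$ of volume $1/(2M)$ such that
$$\Sigma_1^{tot}=0\ \text{ for }A=[0,1]^d,\qquad\Sigma_1^{tot}\ge1-1/M\ \text{ for each }A=[0,1]^d\setminus B_i.$$
Consequently, $N(d,p,\varepsilon)=+\infty$ for all $p<1$ and $\varepsilon<1/2$.

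**Proof.** See Appendix B.

Since $0<\Sigma\le1$ here, the normalized index also jumps from $0$ to almost $1$. The reason is that an invertible model must stretch each section by a factor fixed by its volume. When these volumes vary, however slightly, the points matched without the constraint are no longer matched.

Theorem 1 excludes uniform guarantees. It does not exclude consistency for a fixed $(A,f)$, and its model may be very irregular. For the quantile rule, a regular model does not remove the difficulty. For an integer $K$, put $w_k=2^{k-d-1}$, $\ell_k=w_k/K$ and
$$A_0=\left\{x\in[0,1]^d:\ 0\le x_k-w_k\sin^2\!\left(\pi x_{k-1}/\ell_{k-1}\right)\le1-w_k,\ \ k=3,\ldots,d\right\}.\tag{4}$$
Each boundary in (4) involves two inputs and has slope at most $2\pi K$.

**Theorem 2** There is an absolute integer $K$ such that the following holds for $d\ge3$, the quantile rule and $f(x)=x_d$. Consider $A_0$ and the sets of volume at least $1/4$ obtained by removing two boxes from $A_0$. Estimating $\Sigma_1^{tot}$ on this family, with accuracy $\varepsilon_0$ and probability $3/4$, requires at least $2^d$ runs.

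**Proof.** See Appendix C.

## 4. Dependency models that can be simulated exactly

### 4.1. Rejection with shared proposals

Let $Z=(\xi_1,\xi_2,\ldots)$ consist of independent uniform proposals for $x_{\sim u}$. The *rejection rule* takes for $r(x_u,Z)$ the first $\xi_i$ with $(x_u,\xi_i)\in A$. This point is uniform on the section, so $(r,Z)$ is a dependency model. It involves no ordering of the inputs.

**Theorem 3** (i) Under the rejection rule, the pair (2) can be simulated exactly with at most $4/p$ runs on average, and $N(d,p,\varepsilon)\le C/(p\varepsilon^2)$. The covariances $\Sigma_u$ and $\Sigma$ can be estimated within the same bound.

(ii) If $p\le1/4$ and $\varepsilon\le\varepsilon_0$, every rule has $N(d,p,\varepsilon)\ge c/(p\varepsilon^2)$.

**Proof.** See Appendix D.

### 4.2. Exclusion of unconstrained inputs

The rejection rule lacks the exclusion property, because a rejection renews all the coordinates outside $u$. One Metropolis sweep corrects this. Add independent uniform variables $\eta_k$, $k\notin u$, to the innovation. The *sweep rule* starts from the output of the rejection rule. For each $k\notin u$ in turn, it replaces coordinate $k$ with $\eta_k$ if the resulting point is feasible.

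**Theorem 4** (i) The sweep rule has the exclusion property. Its pair (2) can be simulated exactly, and $N(d,p,\varepsilon)\le C(d+1/p)/\varepsilon^2$.

(ii) If $p\le1/2$ and $\varepsilon\le\varepsilon_0$, every rule with the exclusion property has $N(d,p,\varepsilon)\ge c\sqrt d$.

**Proof.** See Appendix E.

For both rules, the covariance estimators are means of bounded, independent and unbiased terms. The central limit theorem and the delta method therefore give asymptotic distributions for the dGSIs when $\Sigma\ne0$ and, for the second type, the numerator is nonzero.

## 5. Sequential dependency models

Sequential constructions respect independent blocks without knowing them. They also provide the equivalent representations of [10], in which one ordering serves all its initial segments. We now keep this structure and change only the one-dimensional sampler.

### 5.1. The race rule

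Let $Z=\{(\xi_i,t_i)\}$ be a Poisson process with Lebesgue intensity on $[0,1]\times(0,\infty)$. For $g\ge0$ with $\bar g:=\int_0^1g\in(0,\infty)$, give point $i$ the score
$$s_i=\sqrt{g(\xi_i)/t_i},$$
and let $R(g,Z)$ be the $\xi_i$ with the largest score. Almost surely, the result is unaffected by rescaling $g$ or changing it on a null set.

**Lemma 3** (i) The variable $R(g,Z)$ has density $g/\bar g$.

(ii) For probability densities $g,\hat g$, we have $\mathbb P(R(g,Z)\ne R(\hat g,Z))\le\|g-\hat g\|_{L^1}$.

(iii) The gap $G$ between the two largest scores satisfies $\mathbb P(G\le b)\le Cb/\sqrt{\bar g}$ for all $b>0$. The same holds when one fixed point is added to $Z$.

Points (i) and (ii) are known ([14, 1]). The *race rule* is the sequential rule built on this sampler. It is defined for any input law with a density, so it can also be applied to a fitted law.

**Proposition 1** Let $\|f\|\le1$, and let $\mu,\hat\mu$ be absolutely continuous laws on $[0,1]^d$. Under the race rule, for every $u$,
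$$\|\Sigma_u^{tot}(\mu)-\Sigma_u^{tot}(\hat\mu)\|_\circ\le17\sqrt{d\,\mathrm{KL}(\mu\|\hat\mu)}.$$

**Proof of Lemma 3 and Proposition 1.** See Appendix F.

A race has a countable set of candidates, and its winner usually leads by a clear margin. Monte Carlo estimates of the scores therefore identify the exact winner with high probability. Small numerical errors are not passed on to the next input.

**Theorem 5** The race rule satisfies
$$N(d,p,\varepsilon)\le C\,\frac{d^2}{p\varepsilon^2}\,\log^5\frac{2d}{p\varepsilon}.$$

**Proof.** See Appendix G.

### 5.2. Optimality among sequential rules

**Theorem 6** If $d\ge3$, $p\le1/4$ and $\varepsilon\le\varepsilon_0$, every sequential rule satisfies
$$N(d,p,\varepsilon)\ge c\,\frac{d^2}{p\varepsilon^2\,\log^{17}(d/\varepsilon)}.$$

**Proof.** See Appendix I.

The samplers in Theorem 6 are arbitrary, so the quantity to be estimated is not explicit. However, every sampler induces a metric on laws through its probabilities of disagreement. The next lemma shows that this is enough for moment matching.

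**Lemma 4** Let $j\ge1$ be an integer and $n=100j^8$. Let $\Delta$ be a metric on $\{0,\ldots,n\}$ with $\Delta(a,b)\ge|a-b|$. There are laws $\Pi^0,\Pi^1$ on $\{0,\ldots,n\}^2$ with the same moments of total degree at most $j$, such that
$$\mathbb E^1\Delta-\mathbb E^0\Delta=\tfrac1{10},\qquad\mathbb E^i\left[\Delta(a,b)+a+b\right]\le2,\quad i=0,1.$$

**Proof.** See Appendix H.

## 6. Analytical test case

Take $d=3$, $A=\{x_2\le x_1\}$ and $u=\{1\}$. Both $X_1$ and $X_2$ have variance $1/18$. Put $M=\max(X_1,X_1')$ and $\rho=\min(X_1,X_1')/M$. These variables are independent, $\mathbb EM^2=2/3$, and $\rho$ has density $2\rho$.

The quantile rule gives $X_2=X_1Z_2$. Under the rejection and race rules, $X_2=X_2'$ with conditional probability $\rho$. Otherwise the two values are independent and uniform on $[0,\rho M]$ and $[\rho M,M]$. For $f(x)=x_2$, these two rules give
$$\Sigma_1^{tot}=\frac12\,\mathbb EM^2\ \mathbb E\left[(1-\rho)\left(\frac14+\frac{\rho^2+(1-\rho)^2}{12}\right)\right]=\frac1{30}.$$
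The rejection rule also renews $X_3$, with probability $\mathbb E[1-\rho]=1/3$. The normalized indices of $X_1$ are as follows.

| Model | First-order | Total, quantile | Total, race | Total, rejection |
|---|---|---|---|---|
| $f(x)=x_2$ | $1/4$ | $1/3$ | $3/5$ | $3/5$ |
| $f(x)=x_3$ | $0$ | $0$ | $0$ | $1/3$ |

Thus the race rule defines its own total index, which is not an approximation of the quantile one. The second row shows why the exclusion property matters. Without a constraint, the quantile, rejection, sweep and race rules all give the classical total index.

## 7. Conclusion

For bounded models under black-box constraints, no invertible rule admits a uniform guarantee, and the Rosenblatt transform needs exponentially many runs even for a linear model. The race rule keeps the sequential structure at polynomial cost. It is optimal in its class in $d$, $p$ and $\varepsilon$, up to logarithmic factors. When only the exclusion of unconstrained inputs is required, the sweep rule is cheaper and gives unbiased estimators. We have not determined the optimal power of $d$ in that class: Theorem 4 places it between $1/2$ and $1$.

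## Appendix A: Proof of Lemmas 1 and 2

*Lemma 1.* Apply a procedure with $N$ runs to $A_0$. Since the $B_i$ are disjoint, some $B_i$ is visited with probability at most $N/M$. The procedure behaves identically on $A_0$ and $A_i$ until it visits $B_i$. The event that its output is within $\varepsilon$ of the value for $A_0$ has probability at least $3/4$ under $A_0$ and at most $1/4$ under $A_i$. Hence $N/M\ge1/2$.

*Lemma 2.* Cut $[0,1]$ into $Q$ equal intervals. Independently for each sign vector $s$, let $\pi_s$ permute these intervals uniformly at random, by translations. Put
$$A_q=\{x:\ \pi_s(x_d)\le q(s)\text{ for }s=(\sigma_1,\ldots,\sigma_{d-1})\}.$$
Then (i) holds.

The simulation tosses a coin at the first visit to a pair consisting of a sign vector and an interval, and repeats the answer at later visits. Write the coin as $\mathbb I\{U\le q(s)\}$ with $U$ uniform. Reveal $\pi_s$ by sending the visited interval to the interval containing $U$, drawing again if that image is already used. The simulated and true answers agree unless the interval containing $U$ is already used or contains $q(s)$. This occurs at some step with probability at most $N(N+1)/Q$, which is below $\delta$ for large $Q$. □

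## Appendix B: Proof of Theorem 1

Let $(r_0,Z_0)$ be the dependency model for the cube, with inverse $\zeta_0$, and let $P_0$ be the law of $Z_0$. We identify the innovation space with a Borel subset of $[0,1]$. Put
$$B_i=\{x:\ i-1<Mx_2<i-1+x_1\},\qquad A_i=[0,1]^d\setminus B_i.$$
The section of $A_i$ at $x_1=a$ has volume $v(a)=1-a/M$, which is injective in $a$.

*Step 1: for the pair (2) attached to $A_i$, we have $\zeta_0(X)\ne\zeta_0(X')$ a.s.* Let $(r,Z)$ be the model for $A_i$, with inverse $\zeta$. By Fubini's theorem and uniqueness of conditional laws, almost every $a$ has both of the following properties.

- The vector $r_0(a,Z_0)$ is uniform on $[0,1]^{d-1}$, and $\zeta_0(a,r_0(a,Z_0))=Z_0$ a.s.
- The vector $r(a,Z)$ is uniform on the section of $A_i$, and $\zeta(a,r(a,Z))=Z$ a.s.

For such $a$, put $\phi_a(z)=\zeta_0(a,r(a,z))$. For Borel sets $E,F$,
$$\begin{aligned}\mathbb P(Z\in E,\ \phi_a(Z)\in F)&=\frac1{v(a)}\int\mathbb I_{A_i}(a,y)\,\mathbb I_E(\zeta(a,y))\,\mathbb I_F(\zeta_0(a,y))\,dy\\&=\int_F\frac{\chi_a(z)}{v(a)}\,P_0(dz).\end{aligned}$$
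The second equality uses the substitution $y=r_0(a,z)$. The function $\chi_a$ is the product of the first two indicators, so it takes values in $\{0,1\}$ and does not depend on $F$.

Take two such values $a\ne a'$ and $E=\{\phi_a=\phi_{a'}\}$. The left side is the same for $a$ and $a'$. Hence $\chi_a/v(a)=\chi_{a'}/v(a')$ holds $P_0$-a.e. As $v(a)\ne v(a')$, both sides vanish, and $\mathbb P(Z\in E)=0$. Integrating over $(a,a')$ proves the claim.

*Step 2: choice of the model.* Write $\mathbb E_i$ for expectation under the pair attached to $A_i$. By Step 1, there is a dyadic partition of $[0,1]$ such that the probabilities that $\zeta_0(X)$ and $\zeta_0(X')$ share a cell sum, over $i$, to at most $1/M$.

Let $h$ assign independent fair signs to the cells, and put $f=h\circ\zeta_0$. The mean over $h$ of $\sum_i\mathbb E_i[f(X)f(X')]$ is at most $1/M$. Fix $h$ for which this sum is at most $1/M$. Each term equals $\mathbb E_i[(\mathbb E_i[f(X)\mid Z])^2]$ and is nonnegative. Therefore, for every $i$,
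$$\Sigma_1^{tot}=1-\mathbb E_i[f(X)f(X')]\ge1-1/M.$$
On the cube, $f(X)=h(Z_0)=f(X')$, so $\Sigma_1^{tot}=0$.

For all large $M$, we have $|A_i|\ge p$ and $1-1/M>2\varepsilon$. Lemma 1 gives $N\ge M/2$ for all such $M$. □

## Appendix C: Proof of Theorem 2

Take $K\ge16$, to be fixed below. Under $A_0$, the input $X_1$ is independent of the others, so $\Sigma_1^{tot}=0$. Put $\eta=\ell_2/2$, $M=1/(4\eta)=K2^{d-2}$ and $I_i=((i-1)\eta,i\eta)$ for $i\le M$. The sets
$$B_i=\{x_1\le\tfrac12,\ x_2\in I_i\}\cup\{x_1>\tfrac12,\ x_2\in\tfrac34+I_i\}$$
are pairwise disjoint. The set $A_i=A_0\setminus B_i$ has volume $(1-\eta)\prod_{k=3}^d(1-w_k)\ge1/4$.

The admissible interval for $x_k$ in (4) has constant length. Thus, under $A_i$, the quantile rule is
$$X_k=w_k\sin^2(\pi X_{k-1}/\ell_{k-1})+(1-w_k)Z_k,\qquad k\ge3.$$
We condition on the event
$$E=\{X_1>\tfrac12\ge X_1',\ \ \tfrac14\le(1-\eta)Z_2\le\tfrac34\},$$
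whose probability is at least $1/8$. On $E$, the input $X_2$ is uniform on $[1/4,3/4]$ and $X_2'=X_2+\ell_2/2$.

Put $\gamma_k=(X_k'-X_k)/\ell_k$ and $s_k=|\sin\pi\gamma_k|$, so that $s_2=1$. The phase $X_k/\ell_k$ modulo $1$ is uniform and independent of $\gamma_k$. For $k=2$, this holds because $1/(2\ell_2)$ is an integer. For $k\ge3$, it holds because $(1-w_k)/\ell_k$ is an integer and $\gamma_k$ does not involve $Z_k$.

The identity $\sin^2a-\sin^2b=\sin(a-b)\sin(a+b)$ now gives
$$X_{k+1}'-X_{k+1}=w_{k+1}\sin(\pi\gamma_k)W_k,\qquad s_{k+1}=|\sin(\pi Ks_kW_k)|,$$
where $W_k$ has the arcsine law on $[-1,1]$ and is independent of $\gamma_k$.

The arcsine density belongs to $L^{3/2}$, and $\int_{-1}^1|\sin\pi aw|^{-3/4}dw\le C\max(1,a^{-3/4})$ for $a>0$. By Hölder's inequality, there is an absolute $C_0\ge1$ with
$$\mathbb E|\sin(\pi aW_k)|^{-1/4}\le C_0(1+a^{-1/4}).$$
Fix $K\ge(2C_0)^4$. Then $\mathbb E[s_{k+1}^{-1/4}\mid E]\le C_0+\frac12\mathbb E[s_k^{-1/4}\mid E]$, so these expectations never exceed $2C_0$. Jensen's inequality gives $\mathbb E[s_{d-1}^2\mid E]\ge(2C_0)^{-8}$. Since $w_d=1/2$ and $\mathbb EW_k^2=1/2$,
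$$\Sigma_1^{tot}\ge\tfrac12\,\mathbb P(E)\,\mathbb E[(X_d'-X_d)^2\mid E]\ge2^{-7}(2C_0)^{-8}.$$
For $\varepsilon_0$ small enough, Lemma 1 yields $N\ge M/2\ge2^d$. □

## Appendix D: Proof of Theorem 3

(i) Draw $X_u$ and $X_u'$ by rejection from the cube, and complete both with a fresh common proposal sequence. By (1), each of the four operations takes at most $1/p$ runs on average.

Average $m=\lceil64/\varepsilon^2\rceil$ independent copies of $\Psi$. By (3) and Chebyshev's inequality, the error exceeds $\varepsilon$ with probability at most $1/8$. By Markov's inequality, stopping after $32m/p$ runs adds a failure probability of at most $1/8$.

The expression (3) has mean $\Sigma$ when the two points are independent. It has mean $\Sigma-\Sigma_u$ when they share $X_u$ and use independent innovations. The same argument applies to both.

(ii) Take $f=\mathbb I\{x_1>1/2\}$, for which $\Sigma_1^{tot}=\Sigma$ under every rule. In Lemma 2, let $q=4p$ when $\sigma_1=-1$ and $q=(1+t)p$ when $\sigma_1=1$, with $0\le t\le1$. Then $|A_q|\ge p$ and $\Sigma=4(1+t)/(5+t)^2$, whose derivative in $t$ is at least $1/27$.

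The values for $t=0$ and $t=60\varepsilon$ thus differ by more than $2\varepsilon$. The laws of the tosses must be at total variation distance at least $1/2-2\delta$. Each toss contributes at most $t^2p/(1-p)$ to their Kullback–Leibler divergence. Taking $\delta=1/8$, Pinsker's inequality gives $N\ge c/(p\varepsilon^2)$. □

## Appendix E: Proof of Theorem 4

(i) Each replacement is a Metropolis step with a symmetric proposal, so it preserves the uniform law on the section. If $\mathbb I_A$ does not depend on $x_k$, the replacement is always accepted and $X_k=X_k'=\eta_k$. A pair takes at most $4/p+2d$ runs on average, and we conclude as in Appendix D.

(ii) We use the following result ([18]). Two players hold $S,T\subseteq\{1,\ldots,n\}$ with $|S\cap T|\le1$. Even with shared randomness, they must exchange at least $cn$ bits to decide whether $S\cap T=\emptyset$ with error at most $1/3$.

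Let $n=\lfloor\sqrt{d-1}\rfloor$. The players jointly draw disjoint groups $G_1,\ldots,G_n$ of $n$ indices each, uniformly from $\{2,\ldots,d\}$. The first player forms $I=\bigcup_{i\in S}G_i$. The second draws a uniform subset $J$ of $\bigcup_{i\in T}G_i$. Put
$$A=\Big\{x:\ \sigma_1\sum_{k\in I}\sigma_k\ge0\Big\},\qquad f=\prod_{k\in J}\sigma_k.$$
Then $|A|\ge1/2$, and the players can simulate a run with two bits. If $S\cap T=\emptyset$, exclusion gives $\Sigma_1^{tot}=0$.

Suppose $S\cap T=\{i\}$. Condition on $I$, which fixes $A$ and its dependency model, and put $m=|I|\le n^2$. Let $H$ count the indices $k\in I$ with $\sigma(X_k)\ne\sigma(X_k')$.

By the Paley–Zygmund inequality, $|\sum_I\sigma_k|\ge\sqrt m/2$ has probability at least $3/16$ on the cube. By symmetry in $\sigma_1$, it has probability at least $3/32$ for $X$. With probability $1/2$, independently of $X$, we have $\sigma(X_1')\ne\sigma(X_1)$, and the two sums then lie on opposite sides of zero. Therefore $\mathbb P(H\ge\sqrt m/4)\ge3/64$.

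Given $I$, the group $G_i$ is a uniform subset of $I$ of size $n$. It misses a given set of at least $\sqrt m/4$ indices with probability at most $\exp(-n/(4\sqrt m))\le e^{-1/4}$. If $G_i$ contains a changed sign, the mean over $J$ of $f(X)f(X')$ is zero. Hence the mean of $\Sigma_1^{tot}$ over the players' draws is at least $\frac3{64}(1-e^{-1/4})>1/100$. As $\Sigma_1^{tot}\le1$, it exceeds $1/200$ with probability at least $1/200$.

Take $\varepsilon\le1/400$. The players repeat the draw $1000$ times. Each time, they estimate $\Sigma_1^{tot}$ with failure probability at most $10^{-4}$, using the median of a constant number of calls to the procedure. They report an intersection if some estimate exceeds $1/400$. This solves their problem with $CN$ bits, so $N\ge c\sqrt d$. □

## Appendix F: Proof of Lemma 3 and Proposition 1

We use the mapping theorem and the Mecke formula for Poisson processes ([12]). The latter states that, for measurable $F\ge0$,
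$$\mathbb E\sum_{z\in Z}F(z,Z)=\int\mathbb E\,F(z,Z\cup\{z\})\,dz.$$

*Lemma 3(i).* The points $(\xi_i,\bar g\,t_i/g(\xi_i))$ with $g(\xi_i)>0$ form a Poisson process of intensity $(g(\xi)/\bar g)\,d\xi\,dt$. The winner is its earliest point, whose location has density $g/\bar g$.

*Lemma 3(ii).* A point $(\xi,t)$ wins both races if $(g\wedge\hat g)(\xi)>0$ and every other point satisfies $t'/(g\vee\hat g)(\xi')>t/(g\wedge\hat g)(\xi)$. There is at most one such point. By the Mecke formula, one exists with probability
$$\frac{\int g\wedge\hat g}{\int g\vee\hat g}\ge1-\|g-\hat g\|_{L^1}.$$

*Lemma 3(iii).* By scaling, take $\bar g=1$. The positive scores form a Poisson process of intensity $2s^{-3}ds$. The two largest, $s>s'$, have joint density $4s^{-3}s'^{-3}e^{-1/s'^2}$. Hence
$$\mathbb P(G\le b)\le b\int_0^\infty4y^{-6}e^{-1/y^2}dy=Cb.$$
After adding a point of score $s_0$, the gap is at least $\min(G,|s-s_0|)$. The density $2s^{-3}e^{-1/s^2}$ of the largest score is bounded, which proves the second claim.

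*Proposition 1.* Couple the two laws of $X_u$ maximally and use the same Poisson processes under $\mu$ and $\hat\mu$. At each step, as long as the two vectors agree, Lemma 3(ii) and Pinsker's inequality bound the probability of a discrepancy by $\sqrt{2\,\mathrm{KL}}$ of the two conditional laws.

Sum over the steps, taking expectations under $\mu$. The chain rule and the Cauchy–Schwarz inequality bound the probability that the vectors differ by $\sqrt{2d\,\mathrm{KL}(\mu\|\hat\mu)}$. The same holds for $X'$. Two values of $\Psi$ are at distance less than $6$, and $12\sqrt2<17$. □

## Appendix G: Proof of Theorem 5

Let $J,L\ge1$ be integers, chosen below.

*Step 1: deciding one race.* Suppose $x_v$ has been generated and $k$ is the next index. The race uses $g(\xi)=h_{v\cup\{k\}}(x_v,\xi)\in[0,1]$, with $\bar g=h_v(x_v)$. One run, with the remaining coordinates drawn uniformly, gives a coin of bias $g(\xi)$.

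Proceed in stages $j=0,\ldots,J$. At stage $j$:

1. For each point with $t_i\le4^j$, toss $\lceil L4^j/t_i\rceil$ fresh coins of bias $g(\xi_i)$. With $\hat g_i$ their mean, put $\hat s_i=\sqrt{\hat g_i/t_i}$.
2. For the other points, put $\hat s_i=0$. Their true scores are below $2^{-j}$.
3. If some $\hat s_i$ exceeds all the others by more than $2\cdot2^{-j}$, return $\xi_i$ and stop.

Call an estimate *wrong* if $|\hat s_i-s_i|>2^{-j}$. The Kullback–Leibler divergence between Bernoulli laws of means $a$ and $g$ is at least $(\sqrt a-\sqrt g)^2$. By the Chernoff bound, each estimate is therefore wrong with conditional probability at most $2e^{-L}$.

If no estimate is wrong, any returned point is the true winner, and stage $j$ stops whenever $G>4\cdot2^{-j}$. Stage $j$ uses at most $2L4^jH$ runs, where $H=\sum_{t_i\le4^J}1/t_i$. The square root of the number of runs is then at most
$$W:=\sqrt{2LH}\,\Big(1+\sum_{j=1}^J2^j\,\mathbb I\{G\le8\cdot2^{-j}\}\Big).$$

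Let $\psi(t)$ equal $t^{-1/2}$ on $(0,1]$, $t^{-1}$ on $(1,4^J]$ and zero beyond. Then $\sqrt H\le1+\sum_i\psi(t_i)$ and $\int\psi\le4J$. The Mecke formula and Lemma 3(iii) give
$$\mathbb E\sqrt H\le CJ,\qquad\mathbb E\left[\sqrt H\,\mathbb I\{G\le b\}\right]\le CJb/\sqrt{\bar g}.$$
As $\bar g\le1$, it follows that
$$\mathbb EW\le C\sqrt L\,J^2/\sqrt{\bar g}.\tag{5}$$

*Step 2: generating one pair.* Draw $X_u,X_u'$ by rejection. Decide the races for both points, using the same Poisson processes, and evaluate $f$ at the two results.

Consider the true pair (2) defined by these variables. Let $W^*$ be the sum of the variables $W$ of its races, the square roots of the two rejection counts, and $2$. In each true race, $g$ is independent of the Poisson process in use, and $\mathbb E\bar g^{-1/2}\le p^{-1/2}$ by (1). There are at most $2d$ races, so (5) gives
$$\mathbb EW^*\le\sqrt{t_0},\qquad t_0:=Cd^2LJ^4/p.$$

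Put $t_1=\lceil1600\,t_0/\varepsilon^2\rceil$. Abort if a race is undecided after stage $J$, or if the number of runs would exceed $t_1$. Let $\widetilde\Psi$ be the computed value of $\Psi$, set to zero after an abort, and let $T\le t_1$ be the number of runs used.

We have $\widetilde\Psi=\Psi$ outside the following three events.

- Some true race has $G\le4\cdot2^{-J}$. The probability is at most $Cd2^{-J}/\sqrt p$.
- $(W^*)^2>t_1$. The probability is at most $\varepsilon/40$.
- Some estimate is wrong. At most $t_1$ estimates are made, so the probability is at most $2t_1e^{-L}$.

Choose $J$ and then $L$, both at most $C\log(2d/(p\varepsilon))$, so that the first and third probabilities are at most $\varepsilon/40$. This is possible because $t_1$ grows only linearly in $L$. Since $\sqrt T\le W^*$ when no estimate is wrong,
$$\|\mathbb E\widetilde\Psi-\Sigma_u^{tot}\|_\circ\le6\cdot\frac{3\varepsilon}{40}<\frac\varepsilon2,\qquad\mathbb E\sqrt T\le\sqrt{t_0}+\frac{\varepsilon}{40}\sqrt{t_1}\le3\sqrt{t_0}.$$

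*Step 3: a random budget.* Draw an independent uniform $U$ and put $B=t_0/U^2$. Carry out Step 2, halting if it would exceed $B$ runs, and return
$$\widehat\Psi=\widetilde\Psi\,\max\left(1,\sqrt{T/t_0}\right)\mathbb I\{T\le B\}.$$
Since $\mathbb P(B\ge t)=\min(1,\sqrt{t_0/t})$, we have $\mathbb E\widehat\Psi=\mathbb E\widetilde\Psi$ and
$$\mathbb E\|\widehat\Psi\|_\circ^2\le8\,\mathbb E\max\left(1,\sqrt{T/t_0}\right)\le32,\qquad\mathbb E\min(T,B)\le2\,\mathbb E\sqrt{t_0T}\le6t_0.$$
Average $m=\lceil1024/\varepsilon^2\rceil$ independent copies, stopping after $48mt_0$ runs in all. By the inequalities of Chebyshev and Markov, the error is at most $\varepsilon$ with probability at least $3/4$. □

## Appendix H: Proof of Lemma 4

Put $\omega(a,b)=\Delta(a,b)+a+b+1$. We first show that no polynomial $P$ of total degree at most $j$ satisfies $|P-\Delta|\le\omega/20$ on $\{0,\ldots,n\}^2$.

Suppose that $P$ does. Let $M=\max\Delta\ge n$ and $n_1=10j^4$, so that $n=n_1^2$. On the grid, $|P|\le1.2M$.

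Markov's polynomial inequality states that $\|Q'\|_\infty\le2j^2\|Q\|_\infty/n$ on $[0,n]$ when $Q$ has degree at most $j$. Since $n\ge10j^2$, it implies that $\|Q\|_\infty$ is at most $10/9$ times the maximum of $|Q|$ on the integers. Applying these facts in each variable gives, on $[0,n]^2$,
$$|P|\le2M,\qquad|\partial_a\partial_bP|\le8j^4M/n^2.$$

For integers $0\le a<a+h\le n$, consider the mixed difference
$$P(a,a+h)+P(a+h,a)-P(a,a)-P(a+h,a+h).$$
We bound it below by the approximation hypothesis, since $\Delta$ is symmetric and vanishes on the diagonal. We bound it above by the derivative estimate. This gives
$$1.9\,\Delta(a,a+h)-\frac{2a+h+1}5\le\frac{8j^4Mh^2}{n^2}.\tag{6}$$

Any two points of $\{0,\ldots,n\}$ are joined by at most $n_1$ steps of length at most $n_1$. By the triangle inequality, some such step has $\Delta(a,a+h)\ge M/n_1$. For that step, (6) gives $1.9M/n_1-3n/5\le0.8M/n_1$, hence $M\le nn_1$. Taking $a=0$ and $h=1$ in (6) now gives
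$$1.5\le8j^4n_1/n=0.8,$$
a contradiction.

By Hahn–Banach duality for the norm $\max|\cdot|/\omega$, there is a nonzero signed measure $\lambda$ on the grid that annihilates the polynomials of degree at most $j$ and satisfies $\int\Delta\,d\lambda\ge\frac1{20}\int\omega\,d|\lambda|$. Its positive and negative parts have equal mass. Normalize them to probability laws, indexed by $1$ and $0$. They have the same moments up to degree $j$, and
$$\kappa:=\mathbb E^1\Delta-\mathbb E^0\Delta\ge\tfrac1{20}\left(\mathbb E^1\omega+\mathbb E^0\omega\right)\ge\tfrac1{10}.$$
Mix each law, with weight $1/(10\kappa)$, with the point mass at $(0,0)$. The resulting laws have the required properties. □

## Appendix I: Proof of Theorem 6

Put $m=d-2$ and
$$j=\lceil\log_2(4d/\varepsilon)\rceil,\qquad n=100j^8,\qquad\tau=400\varepsilon/m,\qquad\theta_0=n\tau.$$
As $\theta_0\le Cj^82^{-j}$, a small enough $\varepsilon_0$ ensures that $\varepsilon\le1/6400$ and $\theta_0\le1/(8j)$. Products and sums over $k$ run from $2$ to $d-1$.

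*Step 1: the instances.* For parameters $\vartheta_k=(\alpha_k,\beta_k)\in[0,\theta_0]^2$, put $\theta_k=\alpha_k$ if $\sigma_1=1$ and $\theta_k=\beta_k$ otherwise. Define
$$q=\min\Big(1,\ p\prod_k(1+\theta_k\sigma_k)\Big),\qquad f=\prod_k\sigma_k,\qquad S=\sum_k(\alpha_k+\beta_k).$$

If $S\le1/2$, the minimum is inactive, and every realization of the set $A_q$ of Lemma 2 has volume $p$. The input $X_1$ is then uniform. Given $X_1$, the inputs $X_2,\ldots,X_{d-1}$ are independent with laws $\nu_{\theta_k}$, where $\nu_\theta$ has density $1+\theta\sigma(\cdot)$.

For the samplers of the rule, define
$$\Delta_k(\alpha,\beta)=\mathbb E\left|\sigma(R_k(\nu_\alpha,Z_k))-\sigma(R_k(\nu_\beta,Z_k))\right|.$$
This is a metric, with $|\alpha-\beta|\le\Delta_k(\alpha,\beta)\le2$. The signs of $X_1$ and $X_1'$ differ with probability $1/2$, and the $Z_k$ are independent. Thus, when $S\le1/2$,
$$\Sigma_1^{tot}=\Phi(\vartheta):=\frac12\Big(1-\prod_k\left(1-\Delta_k(\vartheta_k)\right)\Big).$$
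For all parameter values, $\Phi\in[0,1]$.

*Step 2: two priors.* Apply Lemma 4 to $(a,b)\mapsto\Delta_k(\tau a,\tau b)/\tau$. We obtain laws $\Pi_k^0,\Pi_k^1$ for $\vartheta_k$, with the same moments up to degree $j$, such that
$$\mathbb E^1\Delta_k-\mathbb E^0\Delta_k=\tau/10,\qquad\mathbb E^i[\Delta_k+\alpha_k+\beta_k]\le2\tau.$$
Under the product priors $\Pi^i=\bigotimes_k\Pi_k^i$, telescoping the product gives
$$\mathbb E^1\Phi-\mathbb E^0\Phi\ge\frac{m\tau}{20}(1-2\tau)^m\ge10\varepsilon.\tag{7}$$

Under any product of factors $\Pi_k^0$ or $\Pi_k^1$, the terms of $S$ are independent and lie in $[0,2\theta_0]$, and $\mathbb ES\le800\varepsilon\le1/8$. Using $e^x\le1+2x$ on $[0,1]$, we obtain
$$\mathbb P(S>1/2)\le\exp\Big(-\frac{1/2-2\,\mathbb ES}{2\theta_0}\Big)\le e^{-1/(8\theta_0)}\le2^{-j}.\tag{8}$$

*Step 3: an accurate procedure separates the priors.* Suppose that $N$ runs suffice. The median of $C\log(1/\varepsilon)$ repetitions, clipped to $[0,1]$, has mean absolute error at most $2\varepsilon$. It uses $N'\le CN\log(1/\varepsilon)$ runs.

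Lemma 2, with $\delta=\varepsilon$, turns it into an estimator $\widehat\Phi\in[0,1]$ based on at most $N'$ tosses. Its mean absolute error is at most $3\varepsilon$ whenever $S\le1/2$. By (8), $|\mathbb E^i\widehat\Phi-\mathbb E^i\Phi|\le4\varepsilon$. By (7), the laws of $\widehat\Phi$ under the two priors are at total variation distance at least $2\varepsilon$.

*Step 4: few tosses cannot separate them.* Assume $16p\theta_0^2N'\le1$. We pass from $\Pi^0$ to $\Pi^1$ one factor at a time. When changing factor $k$, fix the internal randomness of the procedure and all the other parameters. By (8), except with probability $2^{-j}$, their contribution to $S$ is at most $1/2$.

In that case, toss $i$ has bias $q_i(1+\theta_{(i)}e_i)$. Here $q_i\le\sqrt e\,p\le1/2$, the sign $e_i$ and the choice $\theta_{(i)}\in\{\alpha_k,\beta_k\}$ are determined by the earlier outcomes. If $Y_i$ is the outcome, the likelihood ratio with respect to $\vartheta_k=0$ is the polynomial
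$$\Lambda(\vartheta_k)=\prod_i\left(1+\theta_{(i)}V_i\right),\qquad V_i=e_i\,\frac{Y_i-q_i}{1-q_i}.$$

Write $\mathbb E_0$ for expectation at $\vartheta_k=0$. Given the past, $V_i$ has mean zero and variance $q_i/(1-q_i)\le4p$. For complex $z$ with $|z|=2$, successive conditioning gives
$$\mathbb E_0|\Lambda(z\vartheta_k)|^2\le(1+16p\theta_0^2)^{N'}\le e.$$

Decompose $\Lambda=\sum_l\Lambda_l$ into homogeneous parts in $\vartheta_k$. Averaging over the circle $|z|=2$ yields $\sum_l4^l\,\mathbb E_0\Lambda_l^2\le e$, and hence
$$\mathbb E_0\Big|\sum_{l>j}\Lambda_l\Big|\le\sqrt e\,2^{-j}.$$
The terms with $l\le j$ have the same integrals under $\Pi_k^0$ and $\Pi_k^1$. Changing factor $k$ therefore moves the law of $\widehat\Phi$ by at most $(1+\sqrt e)2^{-j}$ in total variation. The sum over $k$ is at most $3d\,2^{-j}<\varepsilon$, which contradicts Step 3.

Thus $N'>1/(16p\theta_0^2)\ge cd^2/(p\varepsilon^2j^{16})$. Since $N'\le CNj$ and $j\le C\log(d/\varepsilon)$, the theorem follows. □
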